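# Recovering Two Symmetric Factors from Their Product: Extensive-Rank Matrix Factorization at High Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $S=\sqrt\kappa\,XY+W$ in which both $N\times N$ factors are symmetric, independent and rotation invariant. Such a product has in general an $N$-parameter family of symmetric factorizations. Suppose that each limiting spectrum is the equilibrium measure of a polynomial potential, or a Marchenko–Pastur law supported away from zero. We prove that both factors can then be estimated, up to one common sign, with a mean-square error that vanishes when $N\to\infty$ and then $\kappa\to\infty$. The noise only needs a bounded mean-square norm. For shifted semicircle and Marchenko–Pastur spectra, a convex program achieves this in polynomial time. For two centered Gaussian Wigner factors and Gaussian noise, we also show that no estimator correlates with $X$ when $\kappa\le 1/100$, and that polynomial estimators of $X^2$ of bounded degree have asymptotic error at least $0.426$ at every $\kappa$. The main tool is an integration by parts identity which holds uniformly over all approximate factorizations of bounded norm.

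## 1 Introduction

Matrix factorization asks for two matrices when only a noisy version of their product is available. Few models are understood when the rank is proportional to the dimension. Pourkamali and Macris [1] introduced a tractable one, $S=\sqrt\kappa XY+W$, where $X$ is symmetric and rotation invariant while $Y$ and $W$ are bi-rotation invariant. They derived rotation invariant estimators (RIEs), which keep the singular vectors of $S$ and modify its singular values.

The symmetry of $X$ removes the ambiguity $(X,Y)\mapsto(XO,O^\top Y)$, but it does not make the factors recoverable. For Gaussian $Y$, the law of $S$ depends on $X$ only through $X^2$, and for a Wigner matrix $X$ both posterior means vanish.

In this work we ask **what happens when the second factor is also symmetric**. There are two reasons to expect little change. The $N(N+1)$ unknowns still outnumber the $N^2$ observations. Moreover, for Wigner factors, the pair $(X^2,S)$ has the same limiting noncommutative moments as in the square Gaussian model of [1]. Nevertheless the factors become recoverable. Taking $N\to\infty$ first, we prove:

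1. For the spectra of Assumption 1, the optimal error on both factors, up to a common sign, tends to zero as the signal-to-noise ratio (SNR) $\kappa$ grows (Theorem 1).
2. When each factor has a Wigner, shifted Wigner or full-rank Wishart spectrum as in Section 2.1, a polynomial-time algorithm also has vanishing error (Theorem 2).
3. For two centered Gaussian Wigner factors in Gaussian noise, recovery is impossible at low SNR. At every SNR, polynomials of bounded degree fail even to recover $X^2$, which has no sign ambiguity (Theorem 3).

### 1.1 Related literature and discussion

The closest work is [1]. RIEs for denoising were computed in [2,3], identified with free conditional expectations in [4], and shown to be optimal among polynomials of bounded degree for additive invariant models in [5]. For the model $XX^\top+W$ with i.i.d. non-Gaussian entries in $X$, the works [6,7] give evidence of a phase in which factorization is possible but appears computationally hard. That phase relies on the prior breaking rotation invariance. Here the priors are invariant and may be Gaussian.

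Every square matrix is a product of two symmetric matrices, by a theorem of Frobenius; see [8]. We know of no earlier result on recovering a planted pair.

Several ingredients are borrowed.

- Our objective is a form of Hyvärinen's score matching [9]. Its relaxation to moments is in the spirit of [10].
- For the planted pair alone, Proposition 1 is a standard Schwinger–Dyson relation, of the kind defining Voiculescu's conjugate variables [11].
- Appendix A adapts the dual operator method of [11–13].
- Bounding the size of a set of approximately commuting matrices goes back to von Neumann and Voiculescu. See Jekel [14] for this history, and for other matrix structure which moments do not detect.
- Our entropy estimate is a one-step version of time reversal for diffusions [15].

The new point is that the Schwinger–Dyson relation holds simultaneously for all competing factorizations, and that this identifies the planted one.

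We give no rate in $\kappa$ and do not locate the recovery threshold. The convex program has order $N^4$ variables and has not been tested numerically.

### 1.2 Organization and notations

Section 2 defines the model and Section 3 presents the estimators. Section 4 compares them with polynomial estimators. Section 5 contains the main proofs. Two lemmas and Theorem 3 are proved in the appendices.

We write $\tau=\frac1N\mathrm{Tr}$, $\|Z\|_p=(\tau|Z|^p)^{1/p}$, and $\|Z\|$ for the operator norm. Distances between matrices refer to $\|\cdot\|_2$. Limiting traces are also denoted by $\tau$. A GOE matrix $G$ has density proportional to $e^{-N^2\tau(G^2)/4}$. For deterministic $U,U'$ and symmetric $A$,
$$\mathbb E\,\tau(GA)^2=\frac{2\|A\|_2^2}{N^2},\qquad \mathbb E\,\tau(GUGU')=\tau(U)\tau(U')+\frac{\tau(U^\top U')}{N}.\tag{1}$$

## 2 Matrix factorization model and its ambiguities

### 2.1 Matrix factorization model

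We observe $S=\sqrt\kappa\,XY+W$, where $X$ and $Y$ are real symmetric $N\times N$ matrices. A potential $V$ is *admissible* if it is either

- a real polynomial of positive even degree with positive leading coefficient, or
- $V(t)=t-\gamma\log t$ on $(0,\infty)$, with $\gamma>0$.

The *$V$-ensemble* has density proportional to $e^{-N^2\tau(V(X))/2}$ on symmetric matrices, positive definite in the second case. The choice $V(t)=(t-c)^2/2$, $c\in\mathbb R$, gives the shifted GOE, and we call it the *Wigner type*. The second case is the *Wishart type*. Its limiting spectrum is the Marchenko–Pastur law with mean and variance $1+\gamma$.

We use the following standard facts [16–18]. The empirical spectrum of a $V$-ensemble converges in probability to a compactly supported law $\rho_V$ with bounded density. Every moment of the operator norm is bounded in $N$, and $\|X\|\le K$ with probability tending to one, for some constant $K$. For two independent ensembles, the normalized trace of every word converges in probability to its value at free variables $x,y$.

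**Assumption 1.** The factors are independent, their laws are invariant under orthogonal conjugation, and $\sup_N\mathbb E(\|X\|^8+\|Y\|^8)<\infty$. Their empirical spectra converge weakly in probability to $\rho_X=\rho_{V_X}$ and $\rho_Y=\rho_{V_Y}$, for known admissible potentials. The noise satisfies $\mathbb E\|W\|_2^2\le1$ and may depend on $X,Y,\kappa$.

An estimator $(\hat X,\hat Y)$ is *consistent up to sign* if
$$\lim_{\kappa\to\infty}\limsup_{N\to\infty}\ \mathbb E\min_{\epsilon=\pm1}\Big(\|\hat X-\epsilon X\|_2^2+\|\hat Y-\epsilon Y\|_2^2\Big)=0 .$$
It is *consistent* if this holds with $\epsilon=1$ imposed. Throughout, $T=S/\sqrt\kappa$.

### 2.2 Competing factorizations

If $f$ is a real polynomial and $f(XY)$ is invertible, then $A=f(XY)X$ and $B=Yf(XY)^{-1}$ are symmetric and $AB=XY$. Generically this is an $N$-parameter family. Every symmetric factorization $AB=XY$ satisfies the linear equations
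$$XYA=AYX,\qquad YXB=BXY.\tag{2}$$

**Remark 1.** Some condition on the spectra is necessary. Let $X,Y$ be independent and rotation invariant, each with eigenvalues $\pm1$ in equal numbers. Then $(XYX,X)$ has the same law and the same product as $(X,Y)$, while $\tau(X\cdot XYX)\to0$. Recovery up to sign fails even without noise.

**Remark 2.** Let $W$ be independent of the factors, with i.i.d. $\mathcal N(0,1/N)$ entries. Any estimate $\Xi$ of $X$ in the RIE class of [1], including the Oracle, commutes with $TT^\top$. Hence $\|[X,TT^\top]\|_2\le2\|T\|^2\|X\mp\Xi\|_2$. The left side tends to $\|[x,xy^2x]\|_2>0$ in the double limit, so no such estimator is consistent up to sign.

## 3 Estimators for the matrix factors

### 3.1 Preliminaries

The functions $\varphi(t)=tV_X'(t)$ and $\psi(t)=tV_Y'(t)$ are nonconstant polynomials. Set
$$D(A,B)=\varphi(A)-\psi(B),\qquad D=D(X,Y).$$
On noncommutative polynomials in the letters $X,Y,A,B$, define the linear map $\partial$ by
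$$\partial X=1\otimes X,\quad \partial A=1\otimes A,\quad \partial Y=-Y\otimes1,\quad \partial B=-B\otimes1$$
and the rule $\partial(PQ)=\partial P\cdot Q+P\cdot\partial Q$. Here $Q\cdot(U\otimes U')\cdot Q'=QU\otimes U'Q'$. In particular,
$$\partial(A^k)=\sum_{j=1}^kA^{k-j}\otimes A^j,\qquad -\partial(B^k)=\sum_{j=1}^kB^j\otimes B^{k-j}.\tag{3}$$

### 3.2 Bayesian estimators

**Theorem 1.** *Under Assumption 1, a sample from the posterior law of $(X,Y)$ given $S$ is consistent up to sign. If $\rho_X$ or $\rho_Y$ is not even, the posterior mean is consistent.*

### 3.3 An explicit algorithm

Suppose that each potential is of Wigner or Wishart type, so that $\varphi$ and $\psi$ have degree at most two. Let $m_X,v_X$ and $m_Y,v_Y$ be the means and variances of $\rho_X$ and $\rho_Y$. Fix $K$ such that both supports lie in $(-K,K)$, and let $\sigma=\kappa^{-1/4}$.

We optimize over the first and second moments of two random symmetric matrices $A,B$. The bracket $\langle\cdot\rangle$ is the average over independent Gaussian matrices with these moments. Minimize
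$$J=\big\|\langle D(A,B)\rangle\big\|_2^2-2\big\langle(\tau\otimes\tau)\,\partial D(A,B)\big\rangle\tag{4}$$
subject to
$$\langle A^2\rangle\preceq2K^2I,\qquad \langle\|A-m_XI\|_2^2\rangle\le v_X+\sigma,\qquad \langle\|TA-AT^\top\|_2^2\rangle\le5K^2\sigma^2,\tag{5}$$
and to the same constraints on $B$, with $m_Y,v_Y,T^\top$ in place of $m_X,v_X,T$. For centered Wigner factors,
$$J=\|\langle A^2-B^2\rangle\|_2^2-2\big\langle\tau(A^2)+\tau(A)^2+\tau(B^2)+\tau(B)^2\big\rangle .$$
The objective is a convex quadratic function of the moments, and the feasible set is defined by linear matrix inequalities. The algorithm is:

1. Solve (4)–(5) to additive accuracy $1/N$. Return $(0,0)$ if the solver fails.
2. Let $\hat X$ be a top eigenvector of the operator $Z\mapsto\langle\tau(AZ)A\rangle$ on symmetric matrices, scaled so that $\|\hat X\|_2^2=m_X^2+v_X$. Clip its eigenvalues to $[-K,K]$. Construct $\hat Y$ likewise from $B$.
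3. Change the sign of $\hat Y$ if $\tau(T^\top\hat X\hat Y)<0$. Then change both signs if $m_X\tau(\hat X)+m_Y\tau(\hat Y)<0$.

**Theorem 2.** *Suppose that Assumption 1 holds and each potential is of Wigner or Wishart type. For fixed $\kappa$, the algorithm runs in time polynomial in $N$. It is consistent up to sign, and it is consistent if $(m_X,m_Y)\ne(0,0)$.*

## 4 Comparison with polynomial estimators

**Theorem 3.** *Let $X,Y$ be GOE matrices and let $W$ have i.i.d. $\mathcal N(0,1/N)$ entries, all three independent.*

*(a) If $\kappa\le1/100$, every estimator with $\|\hat X\|_2\le1$ satisfies $\mathbb E\,\tau(\hat XX)^2\to0$.*

*(b) Fix $\kappa>0$ and an integer $d$. If the entries of $\Xi_N(S)$ are polynomials of degree at most $d$ in the entries of $S$, with coefficients that may depend on $N$, then*
$$\liminf_{N\to\infty}\mathbb E\|\Xi_N(S)-X^2\|_2^2\ \ge\ \frac53-\frac{9\sqrt3}{4\pi}=0.426\ldots$$

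Theorem 2 and part (a) show that this fully Gaussian model has a recovery transition. Its posterior means vanish at every SNR, but at high SNR this reflects a single unknown sign.

The constant in (b) is the limiting error of the best function of $SS^\top$ in the noiseless square model of [1], with Wigner $X$ and Gaussian $Y$. In contrast, the square of our estimate $\hat X$ has vanishing error for $X^2$ as $\kappa\to\infty$.

## 5 Derivation of the recovery guarantees

### 5.1 Reduction to the invariant ensembles

Enlarging the probability space if needed, write $X=O\Lambda O^\top$, with $O$ Haar distributed and independent of the ordered eigenvalues $\Lambda$. Replace $\Lambda$ by the ordered eigenvalues of an independent sample of the $V_X$-ensemble. The new matrix has the law of that ensemble, and its $\|\cdot\|_4$ distance to $X$ tends to zero in probability. Do the same for $Y$, and leave $S$ unchanged.

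From now on $\xi=(X,Y)$ denotes this new pair. Its density is proportional to $e^{-N^2\mathcal H(\xi)}$, where
$$\mathcal H(\xi)=\tfrac12\tau\big(V_X(X)+V_Y(Y)\big).$$
By Markov's inequality, for $\sigma=\kappa^{-1/4}$ the event
$$\mathcal G=\{\|X\|,\|Y\|\le K,\ \|T-XY\|_2\le\sigma\}$$
has probability at least $1-4\kappa^{-1/2}-o(1)$.

We write $U\approx U'$ if $U-U'$ tends to zero in probability when $N\to\infty$ and then $\kappa\to\infty$, in $\|\cdot\|_2$ for matrices. We may therefore work on $\mathcal G$. The moment bounds make the losses uniformly integrable, so it suffices to prove the theorems in the sense of $\approx$.

### 5.2 An identity for all approximate solutions

For $m\ge1$ and $\sigma>0$, let $\mathcal K_m(\xi,\sigma)$ be the set of symmetric pairs $(A,B)$ with
$$\|A\|_{2m},\ \|B\|_{2m}\le1,\qquad \|XYA-AYX\|_2,\ \|YXB-BXY\|_2\le\sigma .$$
These are the approximate solutions of (2). Define the Gaussian width
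$$\omega(\xi,\sigma)=\mathbb E_{G,G'}\sup_{\mathcal K_1(\xi,\sigma)}\big[\tau(GA)+\tau(G'B)\big],$$
where $G,G'$ are independent GOE matrices. Let $\mathcal E$ be the span of the powers $X^i,Y^i$ for $0\le i\le\max(\deg\varphi,\deg\psi)$. Appendix A proves the next two lemmas.

**Lemma 1.** $\lim_{\sigma\to0}\limsup_N\mathbb E\,\omega(\xi,\sigma)=0$.

**Lemma 2.** *There is a constant $C$ such that, with probability tending to one, every symmetric $A$ satisfies*
$$\mathrm{dist}(A,\mathbb RX)\le C\big(\mathrm{dist}(A,\mathcal E)+\|XYA-AYX\|_2\big).$$
*The same holds with $X$ and $Y$ exchanged.*

For a real noncommutative polynomial $P$ in $X,Y,A,B$, put
$$\Delta_P=\tau(DP)-(\tau\otimes\tau)(\partial P).$$

**Proposition 1.** *If $P$ has total degree at most $m$ in $A,B$, then*
$$\lim_{\sigma\to0}\limsup_{N\to\infty}\ \mathbb E\sup_{(A,B)\in\mathcal K_m(\xi,\sigma)}|\Delta_P|=0 .$$

The idea is to apply a small random change of basis which preserves (2), and to compute its correlation with $P$ in two ways. Given the initial pair, we find $(\tau\otimes\tau)(\partial P)$. Given the final pair, we find $\tau(DP)$, because the set of approximate solutions is too thin to correlate with the remaining randomness.

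*Proof.* Constants $C$ depend only on $P$, $m$ and the potentials. Terms $o(1)$ refer to $N\to\infty$ with all other parameters fixed.

Let $G$ be an independent GOE matrix, $0<h\le1/9$ and $g=e^{hG}$. Define
$$X_h=gXg,\quad A_h=gAg,\quad Y_h=g^{-1}Yg^{-1},\quad B_h=g^{-1}Bg^{-1},$$
and set $\xi_h=(X_h,Y_h)$, $D_h=D(X_h,Y_h)$ and $\Gamma=G-2hD_h$. We have
$$X_hY_hA_h-A_hY_hX_h=g(XYA-AYX)g,$$
and similarly for $B$ with $g^{-1}$.

The event $\Omega=\{\|X\|,\|Y\|\le K,\ \|G\|\le3\}$ has probability $1-o(1)$, and on it $\|g^{\pm1}\|^2\le2$. Thus on $\Omega$ the transformation maps $\mathcal K_m(\xi,\sigma)$ into $2\mathcal K_m(\xi_h,\sigma)$. Its inverse maps the latter set into $4\mathcal K_1(\xi,\sigma)$.

**Step 1: averaging given $\xi$.** Choose measurably, as functions of $\xi$, a pair $(A,B)\in\mathcal K_m(\xi,\sigma)$ and a sign $\epsilon$ with $-\epsilon\Delta_P=\sup|\Delta_P|$. Let
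$$P_h=P(X_h,Y_h,A_h,B_h),\qquad F(h)=\mathbb E[\epsilon\,\tau(\Gamma P_h)].$$
Then $F(0)=0$. Also $|F''|\le C$ by Hölder's inequality, since $\|X\|$, $\|Y\|$ and $e^{\|G\|}$ have moments bounded in $N$.

Differentiating $P_h$ at zero replaces one letter $Z$ by $\pm(GZ+ZG)$, with the plus sign for $X,A$. By (1), an occurrence $UZU'$ of this letter in a word contributes
$$\pm\big[\tau(U)\tau(ZU')+\tau(UZ)\tau(U')\big]$$
to $\mathbb E_G\,\tau(G\,\frac{d}{dh}P_h|_{h=0})$, up to an error of mean size $O(1/N)$.

The sum of $\tau(U)\tau(ZU')-\tau(UZ)\tau(U')$ over the letters of a word telescopes to zero. Adding this sum shows that the total contribution is $2(\tau\otimes\tau)(\partial P)$. The term $-2hD_h$ in $\Gamma$ contributes $-2\tau(DP)$. Therefore
$$F(h)\ge2h\,\mathbb E\sup|\Delta_P|-Ch^2-o(1).\tag{6}$$

**Step 2: relative entropy.** Let $\nu$ be the law of $(\xi_h,\Gamma)$, and let $\nu_0$ be the product of the prior and the GOE law. We claim that
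$$\mathrm{KL}(\nu\,\|\,\nu_0)\le Ch^4N^2.\tag{7}$$

On symmetric matrices, $X\mapsto gXg$ has determinant $(\det g)^{N+1}$, and the map on $Y$ has the reciprocal determinant. Both maps preserve positive definiteness. Hence $(\xi,G)\mapsto(\xi_h,G)\mapsto(\xi_h,\Gamma)$ is a volume-preserving bijection. Comparing densities gives $\mathrm{KL}(\nu\|\nu_0)=N^2k(h)$, where
$$k(h)=\mathbb E\big[\mathcal H(\xi_h)-\mathcal H(\xi)-h\,\tau(GD_h)+h^2\tau(D_h^2)\big].$$

Direct differentiation gives $\frac{d}{dh}\mathcal H(\xi_h)=\tau(GD_h)$. As $D$ is a polynomial, $|k^{(4)}|\le C$. Moreover $k(0)=0$, and $k$ is even by the symmetry $G\to-G$. With $u=\mathbb E\frac{d^2}{dh^2}\mathcal H(\xi_h)|_{h=0}$, we have
$$k''(0)=2\,\mathbb E\,\tau(D^2)-u .$$
For fixed $G$, the integral $\int e^{-N^2\mathcal H(\xi_h)}d\xi$ does not depend on $h$. Differentiating it twice and averaging over $G$ gives
$$u=N^2\,\mathbb E\,\tau(GD)^2=2\,\mathbb E\,\tau(D^2).$$
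So $k''(0)=0$, and Taylor's formula proves (7).

**Step 3: averaging given $\xi_h$.** For a pair $\zeta$ whose operator norms are at most $2K$, let
$$\Phi(\zeta,\Gamma)=\sup_{(A,B)\in2\mathcal K_m(\zeta,\sigma)}\big|\tau\big(\Gamma\,P(\zeta,A,B)\big)\big|,$$
and let $\Phi=0$ for other pairs. Let $\bar\Phi(\zeta)$ be the GOE average of $\Phi(\zeta,\cdot)$. On $\Omega$ we have $\epsilon\,\tau(\Gamma P_h)\le\Phi(\xi_h,\Gamma)$. The complement of $\Omega$ contributes $o(1)$ to $F(h)$, by Cauchy–Schwarz.

Hölder's inequality gives $\|P\|_2\le C$ in the supremum, so $\Phi$ is $C$-Lipschitz in $\Gamma$. Gaussian concentration yields $\mathbb E_{\nu_0}e^{\lambda(\Phi-\bar\Phi)}\le e^{C\lambda^2/N^2}$. Apply the inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f$ with $f=h^2N^2(\Phi-\bar\Phi)$. By (7),
$$F(h)\le\mathbb E\,\bar\Phi(\xi_h)+Ch^2+o(1).\tag{8}$$

**Step 4: the Gaussian supremum.** Let $\chi$ clip real numbers to $[-R,R]$, where $R\ge1$. Since $|t-\chi(t)|\le t^2/R$, we have $\|A-\chi(A)\|_m\le\|A\|_{2m}^2/R$. Clipping $A$ and $B$ in the definition of $\Phi$ therefore changes $P$ by at most $C/R$ in $\|\cdot\|_1$, and changes $\bar\Phi$ by at most $C/R$.

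The function $\chi$ is $1$-Lipschitz on symmetric matrices for $\|\cdot\|_2$. So on $\Omega$ the map
$$(A,B)\mapsto P\big(\xi_h,\chi(A_h),\chi(B_h)\big)$$
is $CR^m$-Lipschitz. Pair it with a fresh GOE matrix to obtain a Gaussian process indexed by $4\mathcal K_1(\xi,\sigma)$. By the Sudakov–Fernique inequality, its expected maximal deviation from its value at $(0,0)$ is at most $CR^m\omega(\xi,\sigma)$. That value has mean modulus $O(1/N)$. Hence on $\Omega$,
$$\bar\Phi(\xi_h)\le C\big(R^m\omega(\xi,\sigma)+R^{-1}+N^{-1}\big).$$

Since $\bar\Phi\le C$ everywhere, (6) and (8) give
$$\mathbb E\sup|\Delta_P|\le Ch+\frac Ch\Big(R^m\,\mathbb E\,\omega(\xi,\sigma)+\frac1R\Big)+o(1).$$
Let successively $N\to\infty$, $\sigma\to0$, $R\to\infty$ and $h\to0$, and use Lemma 1. ∎

The proposition allows us to differentiate an approximate equality. Put $H=D(A,B)-D(X,Y)$. For polynomials $Q,Q'$, the product rule gives
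$$(\tau\otimes\tau)(Q\cdot\partial H\cdot Q')=\tau(DQHQ')-(\tau\otimes\tau)\big(\partial Q\cdot HQ'+QH\cdot\partial Q'\big)-\Delta_{QHQ'}.\tag{9}$$
The first two terms on the right are linear in the matrix $H$. They are at most $C\|H\|_2$ when $X$, $Y$ and the letters of $Q,Q'$ have bounded operator norm.

### 5.3 Proof of Theorem 1

Let $(A,B)$ be a conditionally independent copy of $(X,Y)$ given $S$. We copy the original pair of Section 5.1 along with it, so it suffices to prove $(A,B)\approx\pm(X,Y)$.

Assume that $\mathcal G$ holds for both copies. Then $\|AB-XY\|_2\le2\sigma$. The identity
$$XYA-AYX=(XY-AB)A+A(BA-YX)$$
and its analogue for $B$ show that $(A,B)\in4K\,\mathcal K_m(\xi,\sigma)$ for every $m$. By rescaling and Proposition 1, $\Delta_P\approx0$ for every fixed $P$. The same holds if the copies are exchanged, or if one copy plays both roles.

Write $D'=D(A,B)$. Taking $P=D'$, with each copy in turn as the planted pair, gives
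$$\tau(DD')\approx(\tau\otimes\tau)(\partial D')\approx\tau(D'^2).$$
Symmetrically, $\tau(DD')\approx\tau(D^2)$. Hence $H\approx0$.

Write $\partial H=\sum_kU_k\otimes U_k'$, apply (9) with $Q=U_k^\top$ and $Q'=U_k'^\top$, and sum over $k$. We obtain
$$\partial D'\approx\partial D\in\mathcal E\otimes\mathcal E\tag{10}$$
in the Hilbert tensor norm. So pairing one tensor leg of $\partial D'$ with a bounded matrix gives a matrix at distance $\approx0$ from $\mathcal E$.

Suppose that $n=\deg\varphi\ge2$. Let $\pi$ be the monic orthogonal polynomial of degree $n-1$ for $\rho_X$, and pair the right leg with $\pi(A)$. In (3), the terms in $B$ vanish in the limit by freeness. The terms in $A$ with $j<n-1$ vanish by orthogonality. What remains is a fixed nonzero multiple of $A$ plus a multiple of $I$. Thus $\mathrm{dist}(A,\mathcal E)\approx0$, and Lemma 2 gives $A\approx\alpha X$ for a random scalar $\alpha$. Using the left leg, we get $B\approx\beta Y$ when $\deg\psi\ge2$.

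Suppose that $\deg\varphi=1$. Pairing the left leg with $I$ gives $A$ plus a polynomial in $B$ with bounded coefficients and degree less than $\deg\psi$. This polynomial is constant if $\deg\psi=1$. Otherwise it is at distance $\approx0$ from $\mathcal E$, because $B\approx\beta Y$. Again $A\approx\alpha X$. The case $\deg\psi=1$ is symmetric.

Comparing norms gives $\alpha^2\approx\beta^2\approx1$. Since $AB\approx XY$ and $\|xy\|_2>0$, we also have $\alpha\beta\approx1$. This proves consistency up to sign.

If one spectrum is not even, it has a nonzero odd moment, which forces $\alpha\approx\beta\approx1$. Finally, the mean-square error of the posterior mean is half that of a posterior sample. ∎

### 5.4 Proof of Theorem 2

**Feasibility and running time.** On $\mathcal G$, outside an event of probability $o(1)$, the point mass at $(X,Y)$ satisfies (5) with margins independent of $N$. Adding a small isotropic covariance shows that the feasible set contains a ball of radius $N^{-O(1)}$. It is contained in a ball of radius $N^{O(1)}$. The ellipsoid method [19] therefore finds a feasible point within $1/N$ of the minimum in polynomial time. We declare failure if it exceeds this time bound.

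**The identity at feasible points.** Write $A=A_0+\sum_kg_kA_k$ with independent standard Gaussians $g_k$. Then $A_0^2+\sum_kA_k^2\preceq2K^2I$. Wick's formula and the bound $\tau(A_kA_lA_kA_l)\le\tau(A_k^2A_l^2)$ give
$$\langle\|A-A_0\|_4^4\rangle\le3\,\tau\Big(\big(\textstyle\sum_kA_k^2\big)^2\Big)\le12K^4 .$$
On $\mathcal G$, the first constraint also gives $\langle\|(T-XY)A\|_2^2\rangle\le2K^2\sigma^2$. With the third constraint, this yields
$$\langle\|XYA-AYX\|_2^2\rangle\le C\sigma^2.\tag{11}$$

The analogous bounds hold for $B$. Thus $(A,B)\in r\,\mathcal K_2(\xi,\sigma)$ for a random $r\ge1$ with $\langle r^2\rangle\le C$. If $P$ is a word with at most two letters from $A,B$, homogeneity gives $|\langle\Delta_P\rangle|\le C\sup_{\mathcal K_2}|\Delta_P|$. By Proposition 1, $\langle\Delta_P\rangle\approx0$ uniformly over feasible points.

**The minimizer.** Expanding the square shows that
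$$J=\|\langle H\rangle\|_2^2-\|D\|_2^2+2\langle\Delta_{D(A,B)}\rangle .$$
The planted pair is feasible and has $H=0$. So the computed point satisfies $\langle H\rangle\approx0$. Averaging (9), we get for all fixed polynomials $Q,Q'$ in $X,Y$
$$\big\langle(\tau\otimes\tau)(Q\cdot\partial D(A,B)\cdot Q')\big\rangle\approx(\tau\otimes\tau)(Q\cdot\partial D\cdot Q').\tag{12}$$
The two parts of $\partial D(A,B)$ are as follows, where $c$ is the shift of the corresponding factor.

| Type | $\partial\varphi(A)$ | $-\partial\psi(B)$ |
|---|---|---|
| Wigner | $A\otimes A+1\otimes(A^2-cA)$ | $B\otimes B+(B^2-cB)\otimes1$ |
| Wishart | $1\otimes A$ | $B\otimes1$ |

Put $X^\circ=X-m_XI$ and $A^\circ=A-m_XI$, and define $Y^\circ,B^\circ$ with $m_Y$. The matrices $I,X^\circ,Y^\circ$ are asymptotically orthogonal. We claim that
$$\langle\mathrm{dist}(A,\mathcal E)^2\rangle\approx0,\qquad\langle\|A\|_2^2\rangle\approx\|X\|_2^2,\tag{13}$$
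and likewise for $B$ and $Y$.

*Two Wigner factors.* Use (12) with $Q=Q'=X^\circ$ and with $Q=Q'=Y^\circ$, and add:
$$\big\langle\tau(X^\circ A^\circ)^2+\tau(Y^\circ A^\circ)^2+\tau(X^\circ B^\circ)^2+\tau(Y^\circ B^\circ)^2\big\rangle\approx2 .$$
By (5), each of $\langle\|A^\circ\|_2^2\rangle$ and $\langle\|B^\circ\|_2^2\rangle$ is at most $1+\sigma$. Bessel's inequality is therefore asymptotically an equality. So $A^\circ$ and $B^\circ$ have mean-square norm $\approx1$ and mean-square distance $\approx0$ from $\mathrm{span}(X^\circ,Y^\circ)$. This gives (13).

*Wishart $X$ and Wigner $Y$.* Taking $Q=Q'=Y^\circ$ gives $\langle\tau(Y^\circ B^\circ)^2\rangle\approx1$. By (5), $B^\circ$ is asymptotically a multiple of $Y^\circ$ in mean square, which proves the claim for $B$.

Now take $Q=I$ and $Q'=X^\circ$. The terms in $B$ and $Y$ vanish in the limit, so $\langle\tau(A^\circ X^\circ)\rangle\approx v_X$. Together with $\langle\|A^\circ\|_2^2\rangle\le v_X+\sigma$, this yields $\langle\|A-X\|_2^2\rangle\approx0$. The opposite mixed case is symmetric.

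*Two Wishart factors.* Take $(Q,Q')=(I,X^\circ)$ and $(Y^\circ,I)$. As above, $\langle\|A-X\|_2^2\rangle\approx0$ and $\langle\|B-Y\|_2^2\rangle\approx0$.

**Rounding.** By (11), (13) and Lemma 2, there is a scalar $\alpha$ depending on $A$ with $\langle\|A-\alpha X\|_2^2\rangle\approx0$ and $\langle\alpha^2\rangle\approx1$. The operator in step 2 is thus asymptotically equal, in operator norm, to $Z\mapsto\tau(XZ)X$. Its scaled top eigenvector is $\approx\pm X$, and clipping does not increase the distance to $\pm X$. Similarly $\hat Y\approx\pm Y$.

Since $T\approx XY$, the first test in step 3 makes the two signs agree. The second makes them positive when $(m_X,m_Y)\neq(0,0)$. ∎

## A The set of approximate solutions

### A.1 Proof of Lemma 1

By symmetry it suffices to treat $A$. Consider $L:Z\mapsto XYZ-ZYX$ on all real matrices, that is, $L=XY\otimes1-1\otimes XY$. On $\mathcal K_1$ we have $\|(1+\sigma^{-2}L^\top L)^{1/2}A\|_2^2\le2$. Cauchy–Schwarz and (1) give
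$$\mathbb E_G\Big(\sup_{\mathcal K_1}\tau(GA)\Big)^2\le\frac4{N^2}\mathrm{Tr}\,(1+\sigma^{-2}L^\top L)^{-1}.$$
Put $s=xy$ and $\ell=s\otimes1-1\otimes s$. By convergence of moments, the right side tends in probability to $4(\tau\otimes\tau)\big((1+\sigma^{-2}\ell^*\ell)^{-1}\big)$. It is also bounded by $4$. The lemma therefore follows if $\ell$ has trivial kernel.

Let $M=W^*(x,y)$ act on $L^2(M)$, and let $e$ be the projection onto the vector $1$. We first construct a bounded operator $\Theta$ with
$$[\Theta,x]=e,\qquad[\Theta,y]=0.$$
On $L^2(\rho_X)$, let $(\Theta_0f)(t)=\mathrm{p.v.}\int\frac{f(u)}{u-t}\,d\rho_X(u)$. This operator is bounded because $\rho_X$ has bounded density. Its commutator with multiplication by $t$ is the projection onto constants.

Take $\Theta$ to be the right action of $\Theta_0$ on the free product Hilbert space $L^2(M)$. Left and right actions of different factors commute. For the same factor, their commutator is the original commutator extended by zero [20]. This gives both relations.

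Suppose that the kernel projection $p\in M\bar\otimes M$ of $\ell$ is nonzero. Let $E=\tau\otimes\mathrm{id}$, and let $f$ be the support projection of $E(p)$, so that $p\le1\otimes f$. The operator
$$\ell_f=(1\otimes f)\ell(1\otimes f)=s\otimes f-1\otimes fsf$$
satisfies $\ell_fp=0$. The algebra $M\bar\otimes fMf$ is finite, so it contains a nonzero projection $q$ with $q\ell_f=0$. Then
$$0=q\,[\Theta\otimes f,\ell_f]\,p=q\,(ey\otimes1)\,p .$$

Multiply by $e\otimes1$ on the left and by $ye\otimes1$ on the right. Since $(e\otimes1)Z(e\otimes1)=e\otimes E(Z)$ for $Z\in M\bar\otimes M$, we find
$$E(q)\,E\big((y\otimes1)p(y\otimes1)\big)=0 .$$
As $E$ is faithful, $(y\otimes E(q))p=0$. The operator $y$ is injective because $\rho_Y$ has no atoms, so $E(q)E(p)=0$. Hence $E(q)f=0$. But $q\le1\otimes f$, so $E(q)=0$ and $q=0$, a contradiction. ∎

### A.2 Proof of Lemma 2

Both spectra are infinite. The alternating products of their orthonormal polynomials of positive degree are orthonormal by freeness, so the words in $x,y$ are linearly independent.

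The map $z\mapsto xyz-zyx$ sends $x$ to zero. It sends the other generators of $\mathcal E$ to
$$xyx^i-x^iyx\quad(i\ge2),\qquad xy^{i+1}-y^{i+1}x\quad(i\ge0).$$
These involve distinct words, so they are linearly independent. By convergence of their Gram matrix, with probability tending to one, $\mathrm{dist}(Z,\mathbb RX)\le C\|LZ\|_2$ for all $Z\in\mathcal E$. Apply this to the projection of $A$ on $\mathcal E$, and use $\|L\|\le2K^2$. ∎

## B Proof of Theorem 3

### B.1 Low SNR

Let $\mathcal C=\{\|X\|,\|Y\|\le3\}$. With probability $1-o(1)$, $\mathcal C$ holds and $\|S\|\le3.9$. Given such an $S$ and the event $\mathcal C$, the pair $(X,Y)$ has density proportional to $e^{-N^2\mathcal U}$ on a convex set, where
$$\mathcal U=\tfrac14\big(\|X\|_2^2+\|Y\|_2^2\big)+\tfrac12\|S-\sqrt\kappa XY\|_2^2 .$$
On this set $\|S-\sqrt\kappa XY\|\le4.8$. The second derivative of $\mathcal U$ in the direction $(A,B)$ is at least
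$$\tfrac12\big(\|A\|_2^2+\|B\|_2^2\big)-2\sqrt\kappa\cdot4.8\,\|A\|_2\|B\|_2\ \ge\ \tfrac1{50}\big(\|A\|_2^2+\|B\|_2^2\big).$$
The conditional law is even, so $\tau(\hat XX)$ has conditional mean zero. The Brascamp–Lieb variance inequality [21] bounds its conditional variance by $50/N^2$. The exceptional event contributes $o(1)$. ∎

### B.2 Polynomials of bounded degree

**Reduction to words.** Averaging $\Xi_N$ over orthogonal conjugations increases neither its degree nor its error. By Procesi's theorem [22], the averaged map is a combination of words in $S,S^\top$ of length at most $d$, with scalar coefficients depending on $S$. Its error is thus at least the squared distance from $X^2$ to the span of these words.

In the limit, $x,y$ are free semicircular variables and $S$ becomes $\sqrt\kappa s+w$, where $s=xy$ and $w$ is a free circular variable. Words in $\sqrt\kappa s+w$ and its adjoint are linearly independent, as their terms containing only $w,w^*$ show. So their Gram matrix has an invertible limit, and the distance converges in probability. By Fatou's lemma, it remains to bound from below the distance from $a=x^2$ to $L^2(W^*(s,w))$.

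**Comparison with the model of [1].** Let $c$ be a circular variable free from $x,w$. In a word made of the blocks $xx$, $xy$, $yx$, the letter $y$ of $xy$ has even position and that of $yx$ has odd position. Noncrossing pairings only join positions of opposite parity. Hence $(a,xy)$ and $(a,xc)$ have the same $*$-distribution.

We may further replace $c$ by $cu$, where $u$ is a free Haar unitary. Then $s=(ss^*)^{1/2}v$, where $v$ is a Haar unitary and $\{v,w\}$ is $*$-free from $\{a,ss^*\}$. By freeness, the projection of $a$ on $L^2(W^*(s,w))$ is its projection on the functions of $ss^*$.

**The constant.** Put $b=y^2$ and $n_k=\tau((ab)^k)=\tau((ss^*)^k)$. These are the Fuss–Catalan numbers, and $f(z)=\sum_kn_kz^{-k}$ satisfies $f=1+f^3/z$.

All free cumulants of $a$ equal one. Splitting noncrossing partitions according to the block of the first letter gives, for words $P$ in $a,b$,
$$\tau(aP)=\tau(P)+\sum_{P=UaU'}\tau(U)\tau(aU').$$
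Thus $\tau(a(ss^*)^k)=\tau(a(ab)^k)=\sum_{j=0}^kn_jn_{k-j}$, that is,
$$\tau\big((z-ss^*)^{-1}\big)=\frac fz,\qquad\tau\big(a(z-ss^*)^{-1}\big)=\frac{f^2}z .$$

The spectrum of $ss^*$ and the boundary values of $f$ have the standard parametrization [23]
$$z=\frac{\sin^33\theta}{\sin\theta\,\sin^22\theta},\qquad f=e^{\pm i\theta}\,\frac{\sin3\theta}{\sin2\theta},\qquad0<\theta<\frac\pi3 .$$
By Stieltjes inversion, the spectral measure is $\frac1\pi(3-4\cos2\theta+\sec^2\theta)\,d\theta$. The projection of $a$ is the function $\mathrm{Im}(f^2)/\mathrm{Im}f=1+2\cos2\theta$. Its squared norm is
$$\frac1\pi\int_0^{\pi/3}\big(1+4\cos2\theta-2\cos4\theta-4\cos6\theta+\sec^2\theta\big)\,d\theta=\frac13+\frac{9\sqrt3}{4\pi}.$$
Subtracting this from $\tau(a^2)=2$ gives the stated bound. ∎
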